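\documentclass[12pt]{article}
\usepackage[round]{natbib}
\usepackage{amssymb,amsthm,amsmath}
\usepackage{fullpage}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Copt}{C_{\mathrm{OPT}}}
\newcommand{\block}[1]{\begin{center}\fbox{\begin{minipage}[t]{0.95\textwidth}#1\end{minipage}}\end{center}}
\newcommand{\step}[1]{\smallskip\noindent\textbf{#1}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{claim}[theorem]{Claim}

\begin{document}

\title{\bf Online scheduling with favorite machines:\\ the randomized competitive ratio to second order}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In the \emph{$f$-favorite machine} model of Chen, Penna and Xu, jobs are assigned online to $m$ unrelated machines so as to minimize the makespan, and every job attains its minimum processing time on at least $f$ machines. They proved that the optimal deterministic competitive ratio is $\Theta(\log\frac mf)$.

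We show that, as $m/f\to\infty$ and uniformly in $f$, the optimal ratio of randomized algorithms against an oblivious adversary is
\[
\ln\tfrac mf+(\kappa+o(1))\sqrt{\ln\tfrac mf}\,.
\]
The absolute constant $\kappa$ is given by a variational problem for scalar martingales and satisfies $1.637<\kappa<1.814$. The case $f=1$ is the classical unrelated machines problem. The upper bound is an existence result, with no bound on the running time.
\end{abstract}

\section{Introduction}
In online scheduling on \emph{unrelated} machines, each arriving job reveals its processing time on each of $m$ machines and must be placed at once and for good. The cost of a schedule is its \emph{makespan}, the largest total processing time on a machine. An algorithm has \emph{competitive ratio} at most $\rho$ if, on every fixed job sequence, its expected makespan is at most $\rho$ times the optimum.

The best ratio grows like $\log m$ on unrelated machines and is constant on identical ones. \citet{CPX} connected these two cases. They call a machine a \emph{favorite} of a job if no machine processes the job faster, and they assume that every job has at least $f$ favorites. Their main result is that the optimal deterministic ratio is $\Theta(\log\frac mf)$. More precisely, their lower bound is $\frac12\lfloor\log_2\frac mf\rfloor+1$, and their upper bound, with its parameter optimized, is $(4+o(1))\log_2\frac mf$. These differ by a factor of about eight, and the lower bound does not cover randomized algorithms.

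\subsection{Contributions and connections with prior work}
Let $L=\ln\frac mf$, and let $\rho(m,f)$ be the optimal randomized ratio against an oblivious adversary. Our main result (Theorem~\ref{thm:main}) is that, uniformly in $f$ as $L\to\infty$,
\begin{equation}\label{eq:main}
\rho(m,f)=L+(\kappa+o(1))\sqrt L\,.
\end{equation}
Thus our upper and lower bounds agree in the leading coefficient, in the order of the second term, and in the coefficient of the second term. The constant $\kappa$ is defined in \eqref{eq:kappa}. We do not evaluate it in closed form, but we prove
\[
1.637\ldots=\sqrt{\pi/8}\;\zeta(3/2)\;\le\;\kappa\;\le\;\pi/\sqrt3=1.813\ldots
\]
The algorithm knows $m$ and $f$, but neither the optimum nor the number of jobs. It comes from minimax and compactness arguments and is not claimed to be efficient.

We add two short complements. The optimal deterministic ratio is $(1+o(1))\log_2\frac mf$ as $L\to\infty$ (Theorem~\ref{thm:det}), so \eqref{eq:main} cannot be attained without randomization. Also, \eqref{eq:main} remains true if the $f$ favorites only need to be within a factor $o(\sqrt L)$ of the fastest machine (Corollary~\ref{cor:approx}).

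\paragraph{Where the square root comes from.}
When the optimum grows, the offline schedule gains capacity on every machine and may use it for \emph{old} jobs. The adversary can therefore release slightly more work than currently fits on the machines it is aimed at. The excess is parked on other machines and moved back once the optimum has grown. Parking is more efficient if the speeds of those machines fluctuate, but the fluctuations give the algorithm information about the future. The constant $\kappa$ is the value of this trade-off.

\paragraph{Relations with prior work.}
The first term of the lower bound uses random elimination of machines, as in \citet{ANR}. The upper bound passes by minimax to a known input distribution and studies the running maxima of the posterior martingale of a dual vector. \citet{KMPS} use this approach to obtain $O(\log m)$ ratios. Our rounding combines a theorem of \citet{KRR} with the bit-by-bit method of \citet{LSV}; see \citet{BRS} for a similar reduction in scheduling. The new ingredients are the simultaneous comparison with the optima of many prefixes, the parking construction, and the duality that makes these two match.

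\subsection{Related work}
\noindent\emph{Unrelated machines.}
The exponential potential algorithm \textsc{Assign-U} of \citet{AAFPW} is $O(\log m)$-competitive. \citet{Car} proved the ratio $1/(2^{1/p}-1)$ for the $p$-norm of the loads, which gives $e\log_2m$ for the makespan. For $f=1$, \eqref{eq:main} improves on these upper bounds by means of randomization.

\smallskip\noindent\emph{Restricted assignment.}
\citet{ANR} proved lower bounds of $\log_2m$ for deterministic and $\ln m$ for randomized algorithms, up to additive constants. They apply to unrelated machines too. The lower bound in \eqref{eq:main} exceeds the randomized one by an unbounded amount.

\smallskip\noindent\emph{Martingale inequalities.}
Lemma~\ref{lem:doob} below is a known sharp form of Doob's $L\log L$ inequality; see \citet{ABPST} and \citet{OST} for pathwise arguments of this type. We include a proof of the form we need.

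\section{Model and preliminary definitions}
\paragraph{The favorite machines setting.}
Job $j$ has processing time $p_{ji}>0$ on machine $i$. We write $p_j=\min_ip_{ji}$ and $F_j=\{i:p_{ji}=p_j\}$, and assume $|F_j|\ge f$. The load of machine $i$ after job $j$ is $l_i(j)$, and the optimal makespan is $\Copt$. The infimum of the competitive ratios of randomized online algorithms is $\rho(m,f)$, and that of deterministic ones is $\rho_{\det}(m,f)$. Throughout, $L=\ln\frac mf$.

\paragraph{Kernels and blocks.}
A \emph{kernel} is a finitely supported probability vector $k=(k_0,k_1,\dots)$. We put $k_v=0$ for $v<0$ and $\bar k=\sum_v(v+1)k_v$.

A \emph{block} with $n$ \emph{stages} of $Q$ steps is a nonnegative martingale $X_0=1,X_1,\dots,X_{nQ}$ on a finite probability space. With $0\ln0=0$, let
\[
X_s^*=\max_{(s-1)Q<q\le sQ}X_q,\qquad
G_k(X)=\frac1n\sum_{t=1}^n\E\max_{1\le s\le t}k_{t-s}X_s^*,\qquad
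H(X)=\frac1n\E[X_{nQ}\ln X_{nQ}].
\]
By Jensen's inequality, $\E[X_q\ln X_q]$ is nondecreasing in $q$, so $H(X)\ge0$. Define
\begin{equation}\label{eq:kappa}
g_k(\tau)=\sup_X\{\tau G_k(X)-H(X)\},\qquad
\Phi(k)=\int_0^1\frac{g_k(\tau)}{\tau}\,d\tau,\qquad
\kappa=2\inf_k\sqrt{\bar k\,\Phi(k)}\,.
\end{equation}
The supremum is over all blocks, with any $n$ and $Q$. Both $g_k(\tau)$ and $g_k(\tau)/\tau$ are nonnegative and nondecreasing on $(0,1)$.

\paragraph{Further notation.}
For a parameter $h>0$, let $T_s=e^{hs}$. The \emph{label} $s_j$ of job $j$ is the least integer $s$ such that jobs $1,\dots,j$ have a schedule of makespan at most $T_s$. Labels are nondecreasing and can be determined online.

\section{The favorite machine model}
In this section we prove the main result.

\begin{theorem}\label{thm:main}
For every $\varepsilon>0$ there is an $L_0$ such that, for all $m$ and $f$ with $L\ge L_0$,
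\[
\bigl|\rho(m,f)-L-\kappa\sqrt L\bigr|\le\varepsilon\sqrt L .
\]
\end{theorem}

We first estimate $\kappa$. We then prove the lower bound (Theorem~\ref{thm:LB}) and the upper bound (Theorem~\ref{thm:UB}), which together give Theorem~\ref{thm:main}.

\subsection{The constant $\kappa$}
\begin{theorem}\label{thm:kappa}
$\sqrt{\pi/8}\,\zeta(3/2)\le\kappa\le\pi/\sqrt3$, where $\zeta$ is the Riemann zeta function.
\end{theorem}

We use two lemmas. The first is proved in Appendix~\ref{app:doob}.

\begin{lemma}\label{lem:doob}
Let $0<\tau<1$ and $y=\frac1{1-\tau}$. Every nonnegative martingale $X_0,\dots,X_Q$ of mean $1$ on a finite probability space satisfies
\[
\tau\,\E\max_qX_q\le\E[X_Q\ln X_Q]-\E[X_0\ln X_0]+\ln y .
\]
There is a sequence of such martingales with $X_0=X_1=1$ along which $\E\max_qX_q\to y$ and $\E[X_Q\ln X_Q]\to y-1-\ln y$.
\end{lemma}

\begin{lemma}\label{lem:smooth}
\textup{(a)} If $k'$ is the convolution of a kernel $k$ with the uniform kernel on $\{0,\dots,w-1\}$, then $g_{k'}(\tau)\le\min\{g_k(\tau),\frac1w\ln\frac1{1-\tau}\}$. In particular, $\Phi(k)\le\pi^2/6$ for all $k$.

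\textup{(b)} For every $0<c<\kappa$ there is a $\tau_0<1$ such that $\bar k\int_0^{\tau_0}g_k(\tau)\frac{d\tau}\tau\ge c^2/4$ for all kernels $k$.
\end{lemma}

\begin{proof}
(a) The quantity $G_k(X)$ is convex in $k$ and does not increase when $k$ is shifted to the right. So $g$ of a convolution is at most $g$ of either factor. For the uniform kernel $u$, apply Lemma~\ref{lem:doob} to each of the $n$ windows of stages in $G_u(X)$. Every stage lies in at most $w$ windows, so $\tau G_u(X)\le H(X)+\frac1w\ln\frac1{1-\tau}$. The last assertion is the case $w=1$.

(b) Let $\eta>0$ and $w=\lceil\eta\bar k\rceil$. Then $\bar k'\le(1+\eta)\bar k$, and (a) gives
\[
\frac{\kappa^2}4\le\bar k'\Phi(k')\le(1+\eta)\Bigl(\bar k\int_0^{\tau_0}g_k(\tau)\frac{d\tau}\tau+\frac1\eta\int_{\tau_0}^1\ln\frac1{1-\tau}\,\frac{d\tau}\tau\Bigr).
\]
Choose $\eta$ small and then $\tau_0$ close to $1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:kappa}]
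The uniform kernel on $w$ points has $\bar k=\frac{w+1}2$ and $\Phi(k)\le\frac{\pi^2}{6w}$. Letting $w\to\infty$ gives $\kappa\le\pi/\sqrt3$.

For the other bound, fix $k$. Let $A(d)=\sum_{v\ge d}k_v$ for integers $d\ge0$, and interpolate linearly, so that $\int_0^\infty A\le\bar k$. Consider blocks of $d$ stages that run the extremal martingales of Lemma~\ref{lem:doob} in the first stage and then stay constant. Since $\tau y=y-1$, they give
\[
d\,g_k(\tau)\ge\tau y(1-A(d))-(y-1-\ln y)=\ln y-(y-1)A(d).
\]
This also holds for $d=0$, and hence for all real $d\ge0$ by interpolation. Substitute $y=e^z$, so that $d\tau/\tau=dz/(e^z-1)$, and take $d=\sqrt z/a$ with $a>0$. Then
\[
\Phi(k)\ge a\int_0^\infty\frac{\sqrt z}{e^z-1}\,dz-a\int_0^\infty\frac{A(\sqrt z/a)}{\sqrt z}\,dz\ge aI-2a^2\bar k,
\qquad I=\tfrac{\sqrt\pi}2\,\zeta(3/2).
\]
With $a=I/(4\bar k)$ we get $\bar k\Phi(k)\ge I^2/8$, so $\kappa\ge I/\sqrt2$.
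\end{proof}

\subsection{A general lower bound}
\begin{theorem}\label{thm:LB}
For every $0<c<\kappa$, we have $\rho(m,f)\ge L+c\sqrt L-O(L^{2/5})$ as $L\to\infty$. The implied constant depends only on $c$.
\end{theorem}

Let $X$ be a block with $n$ stages of $Q$ steps. Obtain $Z_0,Z_1,\dots$ by running independent copies of $X$ one after another, each multiplied by the value reached so far. The \emph{repetition} of $X$ is the mean-one martingale $Y_q=Z_{q+\phi}$, where the \emph{phase} $\phi$ is independent and uniform in $\{0,\dots,nQ-1\}$.

Suppose that $\psi(ay)=a\psi(y)$ for all $a\ge0$. Then $\E\psi(Z_q,\dots,Z_{q-w})$ has period $nQ$ in $q\ge w$, because a shift by $nQ$ multiplies the window, in distribution, by an independent factor of mean one. Hence
\begin{equation}\label{eq:stat}
\E\,\psi(Y_q,\dots,Y_{q-w})\quad\text{is the same for all }q\ge w.
\end{equation}
A \emph{rule} is a map $\alpha$ from $[0,\infty)^{w+1}$ to probability vectors on $\{0,\dots,w\}$ that is invariant under positive scaling. It will tell a machine how to divide its time among the last $w+1$ rounds. The key lemma, proved in Appendix~\ref{app:park}, is a dual form of the definition of $\kappa$.

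\begin{lemma}\label{lem:park}
Let $0<c<\kappa$. There are integers $D\ge3$ and $w,n,Q\ge1$, a number $b>0$, blocks $X^1,\dots,X^{D-1}$ with $n$ stages of $Q$ steps, and rules $\alpha^1,\dots,\alpha^{D-1}$ with the following property. Put
\[
C=\sum_{\ell=1}^{D-1}\frac{H(X^\ell)}{\ell Q},\qquad\Delta=cb+C .
\]
Then $b^2w\ge\Delta$, and the repetitions $Y^\ell$ of the blocks satisfy
\begin{equation}\label{eq:park}
\frac1D\sum_{\ell=1}^{D-1}\E\bigl[\alpha^\ell_v(Y^\ell_q,\dots,Y^\ell_{q-w})\,Y^\ell_{q-v}\bigr]\ge\Delta-b^2v\qquad(0\le v\le w\le q).
\end{equation}
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:LB}]
Fix the objects of Lemma~\ref{lem:park} and let $L$ be large. Set
\[
h=\frac b{\sqrt L},\quad M=\lceil L^{3/4}\rceil,\quad\beta=\frac{e^{-L^{1/3}}}f,\quad
K=\Bigl\lfloor L\Bigl(L-\frac Ch-L^{2/5}\Bigr)\Bigr\rfloor,\quad\Lambda=\frac KL .
\]
Call a quantity \emph{negligible} if it decays faster than every power of $1/L$. Since $T_M=e^{O(L^{1/4})}$, the quantity $f\beta T_M$ is negligible. The input is random and has $M$ \emph{rounds} of $K$ steps each. In every step, each machine $i$ has a \emph{weight} $\mu_i\ge0$.

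\step{The weights.}
There are $f$ \emph{special} machines of constant weight $\beta$. From the others we form groups $1,\dots,M$ of $m_0=\lfloor(m-f)/M\rfloor\ge m/(4M)$ machines each. Leftover machines have weight $0$.

Let $d_\ell=\lfloor h^{-1}\ln(D/\ell)\rfloor$ for $1\le\ell\le D$. Group $t$ is in \emph{class} $\ell$ in the rounds $q$ with $t-d_\ell\le q<t-d_{\ell+1}$. Here we allow fictitious rounds $q\le0$, which carry no jobs. Each machine of group $t$ has its own independent copies of $Y^1,\dots,Y^{D-1}$, and sets
\[
W_q=1\quad\text{for }q<t-d_1,\qquad W_q=W_{t-d_\ell-1}\,Y^\ell_{q-t+d_\ell}\quad\text{in class }\ell.
\]
Its weight throughout a round $q<t$ is $e^{-ht}W_q/m_0$. In the first step of round $t$ its weight is $e^{-ht}W_{t-1}/m_0$. Before each further step of round $t$, the weight is multiplied by an independent factor, which is $0$ with probability $1/L$ and $L/(L-1)$ otherwise. After round $t$ the weight is $0$. So the weights of different machines are independent, and those of group $t$ are martingales until the end of round $t$.

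\step{The jobs.}
Let
\[
V_t=\begin{cases}\Lambda+\Delta/h-L^{1/3}&\text{if }t\le M-d_1-w,\\ \Lambda-L^{1/3}&\text{otherwise.}\end{cases}
\]
Each step of round $t$ has a \emph{batch} of $R=\lceil2mL\rceil$ identical jobs, each of \emph{volume} $u=V_t/(KR)$. Their processing time on machine $i$ is $u/\min\{\mu_i,\beta\}$ if $\mu_i>0$, and a very large number $P$ otherwise. The $f$ special machines are favorites of every job.

The adversary releases the batches in order. However, it \emph{stops} for good if the next batch, say of round $q$, would raise the optimum above $T_q$. So the optimum at the end of round $q$ is always at most $T_q$. The input released up to any step depends only on the weights up to that step.

\begin{claim}\label{cl:cap}
In every step, $T_M\sum_i\E[\mu_i\one_{\mu_i>\beta}]$ is negligible.
\end{claim}
\begin{proof}
Fix a machine of group $t$ and a round $q<t$, and condition on the phases. Then $W_q$ is a product of $O(\sqrt L)$ independent factors of mean one with values in a fixed finite set. At most $\frac1{h\ell nQ}+O(1)$ of them are complete copies of $X^\ell$, and at most $D$ are incomplete copies.

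Under the measure with density $W_q$, these factors remain independent and have bounded logarithms. The logarithm of a complete copy of $X^\ell$ has mean $nH(X^\ell)$, so $\ln W_q$ has mean at most $C/h+O(1)$. Hoeffding's inequality gives
\[
\E\bigl[W_q\one\{\ln W_q>C/h+\tfrac12L^{2/5}\}\bigr]\le e^{-\Omega(L^{3/10})}.
\]
The factors of round $t$ are independent of $W$ and have mean one, and their partial products are at most $e^{K/(L-1)}\le e^{\Lambda+2}$. Outside the displayed event, taken with $q=t-1$ for round $t$, the weight is therefore at most $4Me^{2-L^{2/5}/2}/f\le\beta$. So the quantity in the claim is at most $MT_Me^{-\Omega(L^{3/10})}$, which is negligible.
\end{proof}

\begin{claim}\label{cl:stop}
The probability that the adversary stops is negligible.
\end{claim}
\begin{proof}
Fix $1\le q\le M$. We try to schedule all batches of rounds $1,\dots,q$ within time $T_q$, as follows.
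\begin{itemize}
\item A machine of a group $t\le q$ gives time $T_q$ to the last batch of round $t$ for which its weight is positive, if there is one.
\item A machine whose group is in one class $\ell$ throughout rounds $q-w,\dots,q$ gives time $T_q\,\alpha_v^\ell(W_q,\dots,W_{q-w})/K$ to each batch of round $q-v$, for $0\le v\le w$.
\end{itemize}
A machine that gives time $z$ to a batch \emph{offers} it the volume $z\min\{\mu_i,\beta\}$, where $\mu_i$ is its weight in the step of that batch. Fix a batch of round $t=q-v$. We show that $K$ times the expected volume offered to it is at least $V_t+2$. By Claim~\ref{cl:cap}, we may replace $\min\{\mu_i,\beta\}$ by $\mu_i$ at negligible cost.

A positive weight in round $t$ is the last positive one with conditional probability at least $1/L$. So group $t$ contributes at least
\begin{equation}\label{eq:own}
\frac KL\,T_qe^{-ht}=\Lambda e^{hv}\ge\Lambda+\frac{b^2\min\{v,w\}}h-O(1),
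\end{equation}
where we used $Lh=b^2/h$ and $(L-\Lambda)h=O(1)$. This suffices if $t>M-d_1-w$. It also suffices if $v>w$, because $b^2w\ge\Delta$.

In the remaining case, $v\le w$ and $q+d_1\le M$. The groups $q+d$ with $d_{\ell+1}<d\le d_\ell-w$ then exist and are in class $\ell$ throughout rounds $q-w,\dots,q$. For these groups,
\[
\sum_dT_qe^{-h(q+d)}=\frac1{Dh}+O(1).
\]
By \eqref{eq:stat} and \eqref{eq:park}, all classes together contribute at least $(\Delta-b^2v)/h-O(1)$. With \eqref{eq:own}, the total is at least $\Lambda+\Delta/h-O(1)\ge V_t+2$.

The offered volume is a sum of independent variables in $[0,\beta T_M]$, so its variance is at most $\beta T_M$ times its mean. By Chebyshev's inequality, it is below $(V_t+1)/K$ with probability at most $\beta T_MK(V_t+2)$. This remains negligible after a union bound over the at most $M^2K$ choices of $q$ and batch.

Suppose that none of these events occurs. Each machine loses less than one job per batch by rounding down, so the time given to a batch holds at least $R(V_t+1)/V_t-m\ge R$ whole jobs. Thus rounds $1,\dots,q$ fit within $T_q$ for every $q$, and the adversary never stops.
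\end{proof}

\step{The online cost.}
Consider a $\rho$-competitive randomized algorithm. For a machine $i$ of group $t$, let $\mu_i^\circ$ be its weight in the last step of round $t$, and let $l_i^\circ$ be its load at the end of that round. For special machines use $t=M$. Given all the weights, the input is fixed, so $l_i^\circ$ has conditional expectation at most $\rho T_t$. Hence
\[
\E\sum_i\mu_i^\circ l_i^\circ\le\rho\,(M+f\beta T_M).
\]
Now suppose that a job $j$ is placed on a machine $i$ of current weight $\mu_i>0$. Given the weights so far and the algorithm's random choices, $\mu_i^\circ$ has expectation $\mu_i$. So the job contributes $\mu_ip_{ji}$ to the left-hand side, which is at least its volume. A job is placed on a machine of weight $0$ with probability at most $\rho T_M/P$. Letting $P\to\infty$ and using Claim~\ref{cl:stop}, we obtain
\[
\rho\ge\frac1M\sum_{t=1}^MV_t-O(1)\ge\Lambda+\frac\Delta h-L^{1/3}-O(L^{1/4})=L+c\sqrt L-O(L^{2/5}).\qedhere
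\]
\end{proof}

\subsection{A matching upper bound}
\begin{theorem}\label{thm:UB}
For every kernel $k$, we have $\rho(m,f)\le L+2\sqrt{\bar k\,\Phi(k)L}+O(L^{1/4}\ln L)$ as $L\to\infty$. The implied constant depends only on $k$.
\end{theorem}

Fix $k$, supported on $\{0,\dots,N\}$. By Theorem~\ref{thm:kappa} and Lemma~\ref{lem:smooth}, $0<\Phi(k)<\infty$. Set
\[
h=\sqrt{\frac{\Phi(k)}{\bar kL}},\qquad M=\Bigl\lceil\frac Lh\Bigr\rceil,\qquad\gamma=e^{h^2}\sum_vk_ve^{hv}\ge1,
\]
and let $L$ be so large that $e^{hN}\le2$. We first derive a martingale inequality, then a fractional algorithm, and finally an integral one.

\begin{lemma}\label{lem:mart}
There is a number $B=\Phi(k)/h+O(L^{1/4}\ln L)$ such that every block $X$, with any number $s$ of stages of $Q$ steps, satisfies
\[
\E\sum_{t\ge1}\frac{T_t}{T_s}\max_{1\le u\le s}k_{t-u}X_u^*\le\gamma\,\E[X_{sQ}\ln X_{sQ}]+B .
\]
\end{lemma}
\begin{proof}
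Let $n=\lceil h^{-1/2}\rceil$. Partition the stages as follows. The last $n+N$ stages (or all, if there are fewer) are singletons. The others form intervals $I_1,I_2,\dots$ of at most $n$ stages, where $I_r$ ends at stage $s-N-rn$. Bound the maximum over $u$ by the sum of the maxima over the parts. Let $\delta(I)\ge0$ be the increase of $\E[X\ln X]$ over a part $I$.

A singleton $\{u\}$ contributes at most $\gamma e^{-h^2}\E X_u^*$. By Lemma~\ref{lem:doob}, this is at most $\gamma\delta(\{u\})-\gamma\ln(1-e^{-h^2})$.

For $I_r$, only the terms with $t\le s-rn$ are nonzero, and for these $T_t/T_s\le\tau_r:=e^{-hnr}$. Condition on the past at the start of $I_r$. If the current value is $0$, there is no contribution. Otherwise divide by it and append constant stages to obtain a block of $n+N$ stages. Apply the definition of $g_k$, multiply back and average. This shows that $I_r$ contributes at most $\delta(I_r)+(n+N)g_k(\tau_r)$.

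By monotonicity, $\sum_{r\ge1}g_k(\tau_r)\le\frac1{hn}\int_0^\infty g_k(e^{-z})\,dz=\frac{\Phi(k)}{hn}$. So we may take
\[
B=\Bigl(1+\frac Nn\Bigr)\frac{\Phi(k)}h-\gamma(n+N)\ln(1-e^{-h^2}).\qedhere
\]
\end{proof}

A \emph{labelled sequence} is a sequence of jobs with nondecreasing labels $s_j\in\{1,\dots,M\}$ such that, for every $t$, the jobs of label at most $t$ have a schedule of makespan at most $T_t$. These labels need not be the least possible. Machine $i$ is \emph{admissible} for job $j$ if $p_{ji}\le2T_{s_j}$. A \emph{fractional} algorithm splits job $j$ according to a probability vector $x_j$, adding $x_{ji}p_{ji}$ to the load of machine $i$.

\begin{lemma}\label{lem:frac}
For every finite prefix-closed set $\mathcal I$ of labelled sequences, there is a deterministic online fractional algorithm that uses only admissible machines and, on inputs from $\mathcal I$, satisfies
\[
\sum_i\exp\frac{l_i(j)}{\gamma T_{s_j}}\le mMe^B\qquad\text{after every job }j.
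\]
\end{lemma}
\begin{proof}
Such an algorithm $x$ chooses one probability vector for each nonempty $\sigma\in\mathcal I$, so it is a point in a product of simplices. Its load vector $l^\sigma(x)$ after $\sigma$ is linear in $x$. Let $S=S(\sigma)$ be the last label of $\sigma$, and consider the smooth convex functions
\[
\Psi_\sigma(x)=\gamma\ln\Bigl(\frac1m\sum_i\exp\frac{l_i^\sigma(x)}{\gamma T_S}\Bigr).
\]
By the minimax theorem, there are an algorithm $x$ and a distribution of $\sigma$ such that $\max_\sigma\Psi_\sigma(x)=\E\Psi_\sigma(x)=\min_{x'}\E\Psi_\sigma(x')$. Let $\nu=\nu(\sigma)$ be the probability vector with $\nu_i$ proportional to $\exp(l_i^\sigma(x)/(\gamma T_S))$. Then
\[
\Psi_\sigma(x)=\frac{\langle\nu,l^\sigma(x)\rangle}{T_S}-\gamma\sum_i\nu_i\ln(m\nu_i).
\]
First-order optimality of $x$ therefore gives, for every algorithm $x'$,
\begin{equation}\label{eq:saddle}
\max_\sigma\Psi_\sigma(x)\le\E\frac{\langle\nu,l^\sigma(x')\rangle}{T_S}-\gamma\,\E\sum_i\nu_i\ln(m\nu_i).
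\end{equation}

We now choose $x'$. Let $Q$ bound the lengths of the sequences in $\mathcal I$. Write $\sigma$ into $M$ stages of $Q$ slots, with the jobs of label $s$ in the first slots of stage $s$ and all other slots blank. Let $\mathcal F_q$ be generated by the first $q$ slots, and let $q_j$ be the slot of job $j$. Define
\[
X_q^{i,s}=\E[\nu_i\one_{S=s}\mid\mathcal F_q],\qquad\xi_i(q)=\sum_{s=1}^M\frac{X_q^{i,s}}{T_s}=\E\Bigl[\frac{\nu_i}{T_S}\Bigm|\mathcal F_q\Bigr].
\]
Let $x'$ place job $j$ on an admissible machine minimizing $\xi_i(q_j)p_{ji}$, and call this minimum $\omega_j$. On prefixes of probability zero, any admissible choice will do. The first $q_j$ slots are known when job $j$ arrives, so $x'$ is online. The first expectation in \eqref{eq:saddle} equals $\E\sum_j\omega_j$.

Fix $t\ge1$ and a schedule of makespan at most $T_t$ for the jobs of label at most $t$. If $k_{t-s_j}>0$, then $T_t\le2T_{s_j}$, so the machine of job $j$ in this schedule is admissible. Also, $X^{i,s}_{q_j}=0$ when $s_j>s$. Hence
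\[
\sum_jk_{t-s_j}\omega_j\le T_t\sum_i\max_jk_{t-s_j}\xi_i(q_j)\le\sum_{i,s}\frac{T_t}{T_s}\max_{1\le u\le s}k_{t-u}(X^{i,s})^*_u .
\]
Sum over $t$, so that the left-hand side becomes $\sum_j\omega_j$. For each pair with $X_0^{i,s}>0$, apply Lemma~\ref{lem:mart} to the first $s$ stages of $X^{i,s}/X_0^{i,s}$. The final value of $X^{i,s}$ is $\nu_i\one_{S=s}$, and the $mM$ initial values sum to $1$. Thus
\[
\E\sum_j\omega_j\le\gamma\,\E\sum_i\nu_i\ln\nu_i-\gamma\sum_{i,s}X_0^{i,s}\ln X_0^{i,s}+B\le\gamma\,\E\sum_i\nu_i\ln\nu_i+\gamma\ln(mM)+B .
\]
By \eqref{eq:saddle}, $\max_\sigma\Psi_\sigma(x)\le\gamma\ln M+B$. Since $\gamma\ge1$, the lemma follows.
\end{proof}

Rounding costs only a constant factor in this exponential sum. The proof is in Appendix~\ref{app:round}.

\begin{lemma}\label{lem:round}
For every $\mathcal I$ as in Lemma~\ref{lem:frac}, there is a randomized online algorithm that places each job on one admissible machine and whose loads $\hat l_i$ satisfy, on inputs from $\mathcal I$,
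\[
\E\sum_i\exp\frac{\hat l_i(j)}{\gamma T_{s_j}}=O(mMe^B)\qquad\text{after every job }j.
\]
The implied constant is absolute.
\end{lemma}

It remains to allow an unbounded range of labels and to use the favorite machines. Let $\Theta=\gamma\,(L+B+\ln\frac Mh)$.

\block{Algorithm \textsc{Divert}: Cut the integers into \emph{epochs} of $M$ consecutive labels, with a uniformly random offset. For each epoch, run a fresh copy of the algorithm of Lemma~\ref{lem:round} on all its jobs, rescaled so that the labels are $1,\dots,M$. This gives a \emph{tentative} schedule with loads $\hat l_i$, which we measure in the original scale.

\smallskip
Suppose that job $j$ is tentatively placed on machine $i$. If $\hat l_i(j-1)<\Theta T_{s_j}$, assign it to $i$. Otherwise \emph{divert} it to the machine of $F_j$ with the least load of diverted jobs. In both cases it stays in the tentative schedule.}

\begin{proof}[Proof of Theorem~\ref{thm:UB}]
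It suffices to attain the stated ratio on each finite set of inputs. Indeed, a randomized online algorithm is a family of probabilities, one for each finite input and each assignment of it, that is consistent under taking prefixes. These families form a compact set in the product topology, and the guarantee on one input is a closed condition.

So fix a finite set of inputs. It produces a finite prefix-closed set $\mathcal I$ of rescaled labelled sequences, and we run \textsc{Divert} with this $\mathcal I$. Consider an input with last label $S$, so that $T_S\le e^h\Copt$.

\step{Jobs that are not diverted.}
By admissibility, those of the last epoch put at most $(\Theta+2)T_S$ on any machine. An earlier epoch that ends at label $s$ adds at most $(\Theta+2)T_s$. Each $s<S$ ends an epoch with probability $1/M$. So the earlier epochs add at most $(\Theta+2)T_S/(Mh)=O(T_S)$ to the expected makespan.

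\step{Diverted jobs.}
Fix a label $s$ that occurs, and let $\hat l_i$ be the tentative loads after its last job. The sum of $p_j$ over the diverted jobs of label $s$ is at most
\[
\sum_i\max\{\hat l_i-\Theta T_s,0\}\le\gamma T_s\,e^{-\Theta/\gamma}\sum_i\exp\frac{\hat l_i}{\gamma T_s}.
\]
By Lemma~\ref{lem:round}, its expectation is $O(fhT_s)$. Summing over $s\le S$, the total $U$ of $p_j$ over all diverted jobs has expectation $O(fT_S)$. A diverted job has at least $f$ favorites, so it finds one with diverted load at most $U/f$. Hence no machine has diverted load above $U/f+T_S$.

\smallskip
Altogether, the ratio is at most $e^h\Theta+O(1)$. Since $e^h\gamma=1+h\bar k+O(1/L)$, this is
\[
L+h\bar kL+\frac{\Phi(k)}h+O(L^{1/4}\ln L)=L+2\sqrt{\bar k\,\Phi(k)L}+O(L^{1/4}\ln L).\qedhere
\]
\end{proof}

\section{Deterministic algorithms}
For comparison, we show that deterministic algorithms have a larger leading coefficient. The lower bound adapts the halving argument of \citet{ANR}. The upper bound runs \textsc{Assign-U} \citep{AAFPW} with a slowly growing scale and uses the favorites as \citet{CPX} do.

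\begin{theorem}\label{thm:det}
As $L\to\infty$, uniformly in $f$,
\[
\bigl\lfloor\log_2(\tfrac mf+1)\bigr\rfloor\le\rho_{\det}(m,f)\le\log_2\tfrac mf+O(\sqrt{L\ln L}).
\]
\end{theorem}
\begin{proof}
For the lower bound, jobs take time $1$ on their favorites and a prohibitively long time elsewhere. We build sets $A_u$ of machines with online load at least $u$ and offline load $0$, where $A_0$ contains all machines. Start with a pool equal to $A_u$. While the pool has more than $f$ machines, release a job whose favorites are the pool. Move the machine chosen online from the pool to $A_{u+1}$. Remove one more machine from the pool and give it the job offline.

Then $|A_{u+1}|\ge(|A_u|-f)/2$, so $|A_u|+f\ge2^{-u}(m+f)$. For $u=\lfloor\log_2(\frac mf+1)\rfloor-1$ we have $|A_u|\ge f$. A last job with favorites $A_u$ forces makespan at least $u+1$, while $\Copt=1$.

For the upper bound, let $h=\sqrt{(\ln L)/L}$ and $a=2-1/L$. Assign a job $j$ of label $s$ to a machine with $p_{ji}\le T_s$ that minimizes the increase of $\Psi=\frac1m\sum_ia^{l_i/T_s}$. Compare with a schedule of makespan at most $T_s$ for the jobs of label $s$, using $a^z-1\le(a-1)z$ on $[0,1]$. The total increase during label $s$ is at most $a-1$ times the final value of $\Psi$, so $\Psi$ grows by a factor of at most $L$. When the label increases, the new value is at most $\Psi^{e^{-h}}$ by Jensen's inequality. By induction, $\ln\Psi\le(\ln L)/(1-e^{-h})$ at all times.

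The least loaded favorite of a job thus has load at most $T_s\log_a(m\Psi/f)$. The increase of $m\Psi$ on machine $i$ is $a^{(l_i+p_{ji})/T_s}(1-a^{-p_{ji}/T_s})$, and the second factor is smallest on a favorite. So the job finishes no later than it would on that favorite. The ratio is at most
\[
e^h\Bigl(1+\frac{L+(\ln L)/(1-e^{-h})}{\ln a}\Bigr)=\frac L{\ln2}+O(\sqrt{L\ln L}).\qedhere
\]
\end{proof}

\section{An extension of the model}
\citet{CPX} also consider approximate favorites, where each job has at least $f$ machines with $p_{ji}\le a\,p_j$ for some $a\ge1$. They observe that this multiplies the ratio by at most $a$. For \textsc{Divert} the loss is additive.

\begin{corollary}\label{cor:approx}
With approximate favorites, the optimal randomized ratio is at most $L+(\kappa+o(1))\sqrt L+O(a)$ as $L\to\infty$. If $a=o(\sqrt L)$, it equals $L+(\kappa+o(1))\sqrt L$.
\end{corollary}
\begin{proof}
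Favorites are used only for diverted jobs. Diverting to approximate favorites turns the bound $U/f+T_S$ into $a(U/f+T_S)$. For any fixed kernel and large $L$ we have $\gamma\le2$ and $h\le1$, so the constant in $\E U=O(fT_S)$ is absolute. Theorem~\ref{thm:LB} still applies, because exact favorites are approximate favorites.
\end{proof}

\section{Conclusion and open questions}
Up to $o(\sqrt L)$, the optimal randomized ratio of the favorite machine model depends only on $m/f$, and its second-order coefficient is the constant $\kappa$ of \eqref{eq:kappa}. We leave open the exact numerical value of $\kappa$ and whether a polynomial-time algorithm attains it. We also leave open the analogous coefficient for deterministic algorithms, whose strategies do not form a convex set.

\appendix
\section{Postponed proofs}

\subsection{Doob's inequality (proof of Lemma~\ref{lem:doob})}\label{app:doob}
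By conditioning and scaling, assume $X_0=1$. Let $R_q=\max_{u\le q}X_u$ and $z=\E R_Q$. Whenever $R_q>R_{q-1}$ we have $X_q=R_q$, so $R_q-R_{q-1}\le X_q\ln(R_q/R_{q-1})$. Take expectations, replace $X_q$ by $X_Q$ using the martingale property, and sum. This gives
\[
z-1\le\E[X_Q\ln R_Q]\le\E[X_Q\ln X_Q]+\ln z ,
\]
where the last step is Jensen's inequality under the measure with density $X_Q$. Hence $\tau z-\E[X_Q\ln X_Q]\le1-(1-\tau)z+\ln z\le\ln y$.

For the second statement, fix $\eta>0$ and start with $X_0=X_1=1$. From a value $x$, the process either rises to $(1+\eta)x$, or drops to $x/y$ and stays there forever. The probabilities are chosen to make it a martingale. Under the measure with density $X_Q$, the odds of a rise against a drop are $(1+\eta)(y-1)/\eta$ at each step before the drop. This ratio is also the limit of the expected number of rises under that measure as $Q\to\infty$.

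After a drop, $R_Q=yX_Q$. So, as $Q\to\infty$,
\[
\E R_Q\to y,\qquad\E[X_Q\ln X_Q]\to\frac{(1+\eta)(y-1)}\eta\ln(1+\eta)-\ln y .
\]
Now let $\eta\to0$.\qed

\subsection{From kernels to rules (proof of Lemma~\ref{lem:park})}\label{app:park}
Fix $c<c'<c''<\kappa$. By Lemma~\ref{lem:smooth}(b), choose $D\ge3$ such that, with $\theta=1-2/D$ and $\tau_0=\theta(1-1/D)$, every kernel satisfies $\bar k\int_0^{\tau_0}g_k(\tau)\frac{d\tau}\tau\ge(c'')^2/4$. Then choose $a>0$ with $aD\le(c'-c)\sqrt a$. For a tuple $\mathbf X=(X^1,\dots,X^{D-1})$ of blocks, put
\[
C_0(\mathbf X)=\sum_\ell\frac{H(X^\ell)}\ell,\qquad J(k,\mathbf X)=a\bar k+\frac\theta D\sum_\ell G_k(X^\ell)-C_0(\mathbf X).
\]
Since $g_k(\tau)/\tau$ is nondecreasing, every kernel satisfies
\begin{equation}\label{eq:supJ}
\sup_{\mathbf X}J(k,\mathbf X)=a\bar k+\frac\theta D\sum_{\ell=1}^{D-1}\frac{g_k(\theta\ell/D)}{\theta\ell/D}\ge a\bar k+\int_0^{\tau_0}g_k(\tau)\frac{d\tau}\tau\ge c''\sqrt a .
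\end{equation}

\step{Step 1: one tuple for all kernels of bounded support.}
Fix $N$ and consider the simplex of kernels supported on $\{0,\dots,N\}$. By \eqref{eq:supJ}, continuity and compactness, there are finitely many tuples such that each kernel in the simplex has $J>c'\sqrt a$ for one of them. As $J$ is convex in $k$, the minimax theorem gives a distribution on these tuples whose average $J$ is at least $c'\sqrt a$ on the whole simplex.

We may give all their blocks the same $Q$, by repeating the last value of each stage. We may also give them the same $n$, by running independent copies of a block one after another, each multiplied by the value reached so far. These operations preserve $H$ and do not decrease $G_k$. A random choice among blocks with the same $n$ and $Q$ is again a block, and it averages $G_k$ and $H$. So a single tuple $\mathbf X$ satisfies
\begin{equation}\label{eq:one}
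\sum_vk_v\bigl(c'\sqrt a+C_0-a(v+1)\bigr)\le\frac\theta D\sum_\ell G_k(X^\ell)
\end{equation}
for all kernels in the simplex, where $C_0=C_0(\mathbf X)$.

\step{Step 2: all kernels.}
For the kernel with $k_0=1$, Lemma~\ref{lem:smooth}(a) gives $\theta G_k(X^\ell)\le H(X^\ell)+\ln D$. Also $\sum_\ell H(X^\ell)\le(D-1)C_0$. So \eqref{eq:one} implies $C_0\le D(a+\ln D)$, whatever $N$ is.

Choose $N$ in Step~1 with $aN\ge c'\sqrt a+D(a+\ln D)$. For any kernel, the terms with $v>N$ on the left of \eqref{eq:one} are then nonpositive. The right-hand side is monotone and positively homogeneous in $k$. Hence \eqref{eq:one} holds for every kernel.

\step{Step 3: from stages to single steps.}
For a finitely supported probability vector $\lambda$ on $\{0,1,\dots\}$, let $\Gamma_\ell(\lambda)=\E\max_x\lambda_xY^\ell_{q-x}$ with $q$ large. This is convex in $\lambda$ and, by \eqref{eq:stat}, invariant under right shifts of $\lambda$.

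Let $V$ have law $\lambda$. Let $U$ and $U'$ be independent of $V$ and uniform on $\{0,\dots,D-3\}$ and $\{0,\dots,DQ-1\}$, respectively. Let $k$ be the law of $\lceil V/Q\rceil+U$, and let $\lambda'$ be the law of $V+U'$. Then $\bar k\le\E V/Q+D$ and $\Gamma_\ell(\lambda)\ge\Gamma_\ell(\lambda')$. Moreover,
\begin{equation}\label{eq:dom}
\lambda'_x\ge\theta k_v/Q\qquad\text{whenever }vQ\le x<(v+2)Q,
\end{equation}
because for such $x$ the event $0\le v-\lceil V/Q\rceil\le D-3$ implies $0\le x-V<DQ$.

In $Y^\ell$, consider the last stage completed by time $q$. Its index $t$ within its copy of $X^\ell$ depends only on the phase and is uniform on $\{1,\dots,n\}$. For $0\le v<t$, stage $t-v$ of that copy consists of times $q-x$ with $vQ\le x<(v+2)Q$. Given the phase, the copy is multiplied by an independent factor of mean one. So \eqref{eq:dom} gives $\Gamma_\ell(\lambda')\ge\theta G_k(X^\ell)/Q$.

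Put $b=\sqrt a/Q$, and note that $C=C_0/Q$. By \eqref{eq:one} and the choice of $a$,
\begin{equation}\label{eq:Gamma}
\frac1D\sum_\ell\Gamma_\ell(\lambda)\ge\frac{c'\sqrt a+C_0-a\bar k}Q\ge cb+C-b^2\,\E V=\sum_v\lambda_v(\Delta-b^2v).
\end{equation}

\step{Step 4: the rules.}
Let $w=\lceil\Delta/b^2\rceil$. By \eqref{eq:stat}, it suffices to prove \eqref{eq:park} for $q=w$. The windows then take finitely many values. So, as the rules vary, the vectors of left-hand sides of \eqref{eq:park} form a compact convex set $\mathcal S\subset\mathbb R^{w+1}$.

For a probability vector $\lambda$ on $\{0,\dots,w\}$, the rules that select the first index maximizing $\lambda_vY^\ell_{q-v}$ give a point $z\in\mathcal S$ with $\langle\lambda,z\rangle=\frac1D\sum_\ell\Gamma_\ell(\lambda)$. By \eqref{eq:Gamma} and the minimax theorem, some $z\in\mathcal S$ satisfies $z_v\ge\Delta-b^2v$ for all $v$.\qed

\subsection{Rounding (proof of Lemma~\ref{lem:round})}\label{app:round}
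The subgaussian norm is $\|Z\|_{\psi_2}=\inf\{c>0:\E e^{Z^2/c^2}\le2\}$. We use Theorem~1 of \citet{KRR}:
\begin{quote}
There is a randomized online algorithm that, for any fixed sequence $v_1,v_2,\dots\in\mathbb R^m$ with $\|v_t\|_2\le1$, chooses signs $\epsilon_t\in\{-1,1\}$ such that $\|\langle\sum_{u\le t}\epsilon_uv_u,y\rangle\|_{\psi_2}\le10$ for every $t$ and every unit vector $y$.
\end{quote}

Take the fractional algorithm of Lemma~\ref{lem:frac}. Since $\mathcal I$ is finite, for a large integer $d_0$ we can replace its vectors by probability vectors whose entries are multiples of $2^{-d_0}$, without enlarging their supports and without changing any load by more than $T_1$. Keep an independent copy of the signing algorithm for each pair $(d,z)$ of integers with $1\le d\le d_0$.

For job $j$, let $z=\lceil\log_2T_{s_j}\rceil$ and process $d=d_0,\dots,1$ in turn. At level $d$, the entries of the current vector $x_j$ are multiples of $2^{-d}$ and sum to $1$. So the number of odd multiples is even and at most $2^d$. Let $\chi$ be $+1$ on the first half of these entries, $-1$ on the second half, and $0$ elsewhere. By admissibility, the vector $(2^{-d}\chi_ip_{ji})_i$ has Euclidean norm at most $2^{z+1-d/2}$.

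Divide this vector by $2^{z+1-d/2}$, pass it to copy $(d,z)$, and use the returned sign $\epsilon$ to replace $x_j$ by $x_j+\epsilon2^{-d}\chi$. The result is a probability vector with no larger support whose entries are multiples of $2^{-d+1}$. After level $1$ it selects one admissible machine.

The input of copy $(d,z)$ depends only on the job sequence and on the copies with larger $d$. Conditioning on those copies, the cited theorem applies. So the total change that this copy has made to the load of a machine has subgaussian norm at most $10\cdot2^{z+1-d/2}$, conditionally and hence also unconditionally. By the triangle inequality,
\[
\|\hat l_i(j)-l_i(j)\|_{\psi_2}\le2T_1+10\sum_{z\le\lceil\log_2T_{s_j}\rceil}\ \sum_{d\ge1}2^{z+1-d/2}=O(T_{s_j}).
\]
If $\|Z\|_{\psi_2}\le c$, then $Z\le Z^2/c^2+c^2/4$ gives $\E e^Z\le2e^{c^2/4}$. Therefore
\[
\E\exp\frac{\hat l_i(j)-l_i(j)}{\gamma T_{s_j}}=O(1).
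\]
The fractional loads $l_i(j)$ are determined by the input, so the lemma follows from Lemma~\ref{lem:frac}.\qed

\end{document}
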